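# The accuracy–convergence duality for log-concave posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian target, mean-field variational inference gives reliable variances exactly when coordinate ascent converges quickly. We determine what becomes of this duality for log-concave targets. It survives, but the relevant algorithm is the Gibbs sampler. If the full conditionals are well conditioned, the fraction of variance retained by the mean-field approximation equals the spectral gap of the Gibbs sampler, up to constants that depend on neither the dimension nor the number of blocks. Joint strong convexity is not needed, and the statement is equivalent to the recently proved Kannan–Lovász–Simonovits conjecture. A second duality relates the accuracy of tails to convergence in relative entropy. For coordinate ascent the duality fails in both directions. The algorithm can be exponentially slow when the approximation is accurate, and it can converge at a dimension-free rate to an approximation that underestimates a variance by a factor proportional to the dimension, which is the worst possible order. We apply the results to Poisson and binomial mixed models with arbitrary designs.

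## 1. Introduction

Mean-field variational inference is widely used when Markov chain Monte Carlo is thought to be too slow. Its best known weakness is that the approximation $q^*$ can be much more concentrated than the posterior $\pi$. Goplerud, Papaspiliopoulos and Zanella (2025), hereafter GPZ, measure this by the uncertainty quantification fraction
$$
\mathrm{UQF}(q\Vert\pi)=\inf_{v\neq0}\frac{\operatorname{var}_q(v^T\theta)}{\operatorname{var}_\pi(v^T\theta)} .
$$
They prove that, for Gaussian $\pi$, coordinate ascent needs of the order of $1/\mathrm{UQF}(q^*\Vert\pi)$ sweeps. One number then describes both accuracy and cost, and fast convergence is evidence of a good approximation. They leave open the extension of their theory to log-concave distributions, a class that contains the exact posteriors of the usual generalized linear mixed models given their variance components.

In this article we settle the question for the duality. In Section 3 we show that the uncertainty quantification fraction is, up to dimension-free constants, the spectral gap of the Gibbs sampler with the same blocks (Theorem 1). Thus the variances of linear functions determine the convergence rate of all square-integrable functions. Theorem 2 is the analogous result for tail probabilities and relative entropy. In practical terms, mean-field uncertainty can be trusted on the same problems on which the exact sampler needs few sweeps.

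In Section 4 we turn to coordinate ascent. Its rate compares $q^*$ with the mean-field estimate of the posterior cumulant generating function, rather than with the true one (Theorem 3). The two agree for Gaussian targets. In general they are far apart, in either direction, even if all conditional curvatures lie between $1$ and $1.1$ (Theorem 4).

Section 5 treats mixed models and Section 6 discusses earlier work. We use two recent results of convex geometry, stated as Theorems A and B. Proofs not given in the text are in the Supplement.

## 2. Targets, approximations and algorithms

### 2.1. Log-concave targets

Let $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^p$ consist of $K$ blocks of arbitrary sizes, and let $\pi=e^{-U}$ be a probability density with $U$ smooth and convex. Write $F(\mu)=\mathrm{KL}(\mu\Vert\pi)$. Let $\mathcal Q$ be the set of laws under which the blocks are independent, and let $q^*$ minimize $F$ over $\mathcal Q$.

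**Assumption 1.** There are positive definite matrices $L_k$ with $\nabla^2_{kk}U(\theta)\preceq L_k$ for all $\theta$ and $k$.

**Assumption 2.** For some $B\geq1$, also $\nabla^2_{kk}U(\theta)\succeq L_k/B$ for all $\theta$ and $k$.

Both assumptions concern the full conditionals only. They allow arbitrarily strong dependence between blocks, and $\nabla^2U$ may be singular. With $L=\operatorname{diag}(L_1,\dots,L_K)$ and $q\in\mathcal Q$, define
$$
\begin{gathered}
\Gamma=\lambda_{\max}\{L\operatorname{cov}_\pi(\theta)\},\qquad
B_q=\max_k\lambda_{\max}\{L_k\operatorname{cov}_q(\theta_k)\},\\
B_\pi=\max_k\lambda_{\max}\{L_k\,\mathbb E_\pi\operatorname{cov}_\pi(\theta_k\mid\theta_{-k})\}.
\end{gathered}
$$
Under Assumption 2, the Brascamp–Lieb inequality gives $B_{q^*}\leq B$ and $B_\pi\leq B$.

The partially factorized family of GPZ keeps the exact conditional law of a collapsed set $\theta_{\mathcal C}$ and applies mean-field inference to the marginal law of the remaining blocks $\theta_{\mathcal U}$. That marginal is log-concave, so our results also cover partial factorization, as statements about $\theta_{\mathcal U}$ and the collapsed Gibbs sampler.

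### 2.2. Two coordinate-wise algorithms

Both algorithms choose a block uniformly at random at each step, and we call $K$ steps a sweep. The Gibbs sampler applies the kernel $P_k$ that redraws $\theta_k$ from $\pi(\theta_k\mid\theta_{-k})$. The spectral gap of $K^{-1}\sum_kP_k$ is $\operatorname{gap}(\pi)/K$, where
$$
\operatorname{gap}(\pi)=\inf_{f}\frac{\mathcal E(f)}{\operatorname{var}_\pi(f)},\qquad
\mathcal E(f)=\sum_{k=1}^K\mathbb E_\pi\operatorname{var}_\pi(f\mid\theta_{-k}),
\tag{1}
$$
and the infimum is over nonconstant $f\in L^2(\pi)$. Coordinate ascent applies the map $S_k$ that replaces the $k$th factor of $q\in\mathcal Q$ by the one minimizing $F$.

We define the entropy rates $\rho_G$ and $\rho_V$ as the largest constants such that
$$
\sum_k\{F(\mu)-F(\mu P_k)\}\geq\rho_GF(\mu),\qquad
\sum_k\{F(q)-F(S_kq)\}\geq\rho_V\{F(q)-F(q^*)\}
$$
for all laws $\mu$ and all $q\in\mathcal Q$ with finite $F$. For either algorithm, $t$ sweeps multiply the expected excess of $F$ over its minimum by at most $(1-\rho/K)^{Kt}\leq e^{-\rho t}$.

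## 3. The accuracy–convergence duality for the Gibbs sampler

### 3.1. Variances and the spectral gap

The Poincaré constant $C_P(\pi)$ is the smallest $C$ such that $\operatorname{var}_\pi(f)\leq C\,\mathbb E_\pi|\nabla f|^2$ for all locally Lipschitz $f\in L^2(\pi)$. The following result, whose proof builds on a criterion of Song and Zhang, was the Kannan–Lovász–Simonovits conjecture.

**Theorem A** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). *There is a universal constant $C_0$ such that every log-concave density satisfies $C_P(\pi)\leq C_0\,\lambda_{\max}\{\operatorname{cov}_\pi(\theta)\}$.*

Our main result is the following.

**Theorem 1.** *Under Assumption 1,*
$$
\frac1{(1+C_0)\Gamma}\leq\operatorname{gap}(\pi)\leq\frac{B_\pi}{\Gamma}.
\tag{2}
$$
*Moreover, for $q=q^*$, and more generally for every $q\in\mathcal Q$ with $\operatorname{cov}_q(\theta)\succeq L^{-1}$,*
$$
\frac{\mathrm{UQF}(q\Vert\pi)}{(1+C_0)B_q}\leq\operatorname{gap}(\pi)\leq B_\pi\,\mathrm{UQF}(q\Vert\pi).
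\tag{3}
$$

Under Assumption 2, the ratio of $\operatorname{gap}(\pi)$ to $\mathrm{UQF}(q^*\Vert\pi)$ therefore lies between $1/\{(1+C_0)B\}$ and $B$, whatever $p$, $K$ and the dependence among the blocks.

The main step is a comparison between the Gibbs sampler and the Langevin diffusion that loses nothing in $p$ or $K$. We state it under a weak form of Assumption 1, which will be needed for Poisson models. Matrix norms are Frobenius norms.

**Proposition 1.** *Suppose that for some $A\geq0$, every $k$ and every smooth compactly supported function $v$ on $\mathbb R^p$ with values in the $k$th block,*
$$
\mathbb E_\pi(v^T\nabla^2_{kk}U\,v)\leq\mathbb E_\pi|v|^2+A\,\mathbb E_\pi\Vert\nabla_kv\Vert^2 .
\tag{4}
$$
*Then $1/\operatorname{gap}(\pi)\leq1+A+C_P(\pi)$.*

*Proof.* All expectations are under $\pi$. For smooth compactly supported $u$, let
$$
h_k=-\Delta_ku+\nabla_kU^T\nabla_ku,\qquad \mathcal Lu=\sum_kh_k .
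$$
Integration by parts in $\theta_k$ gives $\mathbb E(h_k\mid\theta_{-k})=0$. Hence, for $f\in L^2(\pi)$,
$$
\mathbb E(f\,\mathcal Lu)=\sum_k\mathbb E\{(f-P_kf)h_k\}\leq\mathcal E(f)^{1/2}\Big(\sum_k\mathbb Eh_k^2\Big)^{1/2}.
\tag{5}
$$
We apply the integrated Bochner identity to $\pi$ and to each of its full conditionals:
$$
\begin{aligned}
\mathbb E(\mathcal Lu)^2&=\mathbb E\Vert\nabla^2u\Vert^2+\mathbb E(\nabla u^T\nabla^2U\,\nabla u),\\
\mathbb Eh_k^2&=\mathbb E\Vert\nabla^2_{kk}u\Vert^2+\mathbb E(\nabla_ku^T\nabla^2_{kk}U\,\nabla_ku).
\end{aligned}
$$
By convexity of $U$, the first identity gives $\sum_k\mathbb E\Vert\nabla_{kk}^2u\Vert^2\leq\mathbb E(\mathcal Lu)^2$. Also $\mathbb E|\nabla u|^2=\mathbb E\{(u-\mathbb Eu)\mathcal Lu\}$, so the Cauchy–Schwarz and Poincaré inequalities give $\mathbb E|\nabla u|^2\leq C_P\,\mathbb E(\mathcal Lu)^2$. Using (4) with $v=\nabla_ku$ in the second identity, we obtain
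$$
\sum_k\mathbb Eh_k^2\leq(1+A+C_P)\,\mathbb E(\mathcal Lu)^2 .
\tag{6}
$$

The functions $\mathcal Lu$ are dense among the mean-zero elements of $L^2(\pi)$. Indeed, any $g$ orthogonal to all of them is smooth and solves $\mathcal Lg=0$, by elliptic regularity. Then $\mathbb E(\chi^2|\nabla g|^2)\leq4\mathbb E(g^2|\nabla\chi|^2)$ for every cutoff function $\chi$, which forces $g$ to be constant.

Letting $\mathcal Lu\to f-\mathbb Ef$ in (5) and (6) gives $\operatorname{var}(f)\leq(1+A+C_P)\mathcal E(f)$. ∎

The use of Theorem A cannot be avoided, because the duality implies it.

**Proposition 2.** *Suppose that $\operatorname{gap}(\pi)\geq c\,\mathrm{UQF}(q^*\Vert\pi)$ for all two-block targets satisfying Assumptions 1 and 2 with $B=2$. Then Theorem A holds with $C_0=1+10/c$.*

Some regularity of the conditionals is also necessary. Let $\pi$ be uniform on the unit ball of $\mathbb R^d\times\mathbb R^d$. Then $q^*$ is uniform on the product of two balls of radius $2^{-1/2}$, and $\mathrm{UQF}(q^*\Vert\pi)=(d+1)/(d+2)$. However, $|\theta_1|^2$ has variance $d/\{4(d+1)^2\}$ and conditional variance at most $4/(d+2)^2$, so that $\operatorname{gap}(\pi)\leq16/d$.

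The duality also indicates what to collapse. Let $u_1\leq\dots\leq u_p$ be the eigenvalues of $\operatorname{cov}_{q^*}(\theta)\operatorname{cov}_\pi(\theta)^{-1}$, so that $u_1=\mathrm{UQF}(q^*\Vert\pi)$. For a subspace $N$, consider the sampler on $\mathbb R^p/N$ whose $k$th step redraws $\theta$ jointly along $N$ and the $k$th block. Define its gap, $\operatorname{gap}_N(\pi)$, as in (1).

**Corollary 1.** *Under Assumption 1, let $N$ be spanned by the $j<p$ leading eigenvectors of $\operatorname{cov}_\pi(\theta)L$. Then*
$$
\operatorname{gap}_N(\pi)\geq\frac{\min(1,\,u_{j+1}/B_{q^*})}{1+2C_0}.
$$

Thus, if mean-field inference loses variance in only a few directions, collapsing that many directions removes every slow mode of the sampler, including the nonlinear ones.

### 3.2. Tails and convergence in relative entropy

A spectral gap describes a sampler near stationarity. Convergence from a distant start depends on the tails of $\pi$, and so does the validity of credible intervals at high levels. Define
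$$
\Lambda(v)=\log\mathbb E_\pi e^{v^T(\theta-\mathbb E_\pi\theta)},\qquad
\mathrm{UQF}_{\rm tail}=\inf_{v\neq0}\frac{\operatorname{var}_{q^*}(v^T\theta)}{2\Lambda(v)} .
$$
This is the largest $\gamma$ such that every centred linear function is sub-Gaussian under $\pi$, with variance proxy equal to its variational variance divided by $\gamma$. It is at most $\mathrm{UQF}(q^*\Vert\pi)$, with equality for Gaussian targets.

**Theorem B** (OpenAI, 2026). *There is a universal constant $C_1\geq1$ such that every log-concave density with $\Lambda(v)\leq a^2|v|^2/2$ for all $v$ satisfies $\operatorname{Ent}_\pi(f^2)\leq C_1a^2\,\mathbb E_\pi|\nabla f|^2$ for all smooth compactly supported $f$.*

We use Theorem B only for the lower bound in the next result.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$
\frac{\mathrm{UQF}_{\rm tail}}{2C_1B}\leq\rho_G\leq B\,\mathrm{UQF}_{\rm tail}.
$$
*Moreover, $F(q^*)\leq(p/2)\log(eB/\mathrm{UQF}_{\rm tail})$.*

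Hence, if $B$ and $1/\mathrm{UQF}_{\rm tail}$ are bounded, a Gibbs sampler started from $q^*$ is within relative entropy $\delta$ of the exact posterior after $O\{\log(p/\delta)\}$ sweeps.

## 4. Coordinate ascent for log-concave targets

### 4.1. What the convergence rate measures

Write $m(\mu)$ for the mean of $\mu$. By the Gibbs variational principle, $\Lambda(v)=\sup_\mu[v^T\{m(\mu)-m(\pi)\}-F(\mu)]$. The mean-field counterpart of this function, and the corresponding fraction, are
$$
\Lambda_V(v)=\sup_{q\in\mathcal Q}\big[v^T\{m(q)-m(q^*)\}-F(q)+F(q^*)\big],\qquad
\mathrm{UQF}_V=\inf_{v\neq0}\frac{\operatorname{var}_{q^*}(v^T\theta)}{2\Lambda_V(v)} .
$$
The Hessian of $\Lambda_V$ at zero, when it exists, is the linear response covariance of Giordano, Broderick and Jordan (2018).

**Theorem 3.** *Under Assumptions 1 and 2, $q^*$ is unique and*
$$
\frac{\mathrm{UQF}_V}{12B^{5/2}}\leq\rho_V\leq4B\,\mathrm{UQF}_V .
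$$

Tilting a Gaussian only translates it, so in that case $\Lambda_V=\Lambda$. This is why the duality of GPZ can be stated for coordinate ascent.

### 4.2. Failure of the duality

**Theorem 4.** *There are universal constants $c,C>0$ with the following properties.*

*(i) Under Assumptions 1 and 2, $\mathrm{UQF}(q^*\Vert\pi)\geq c\rho_V/\{pB\log(eB)\}$.*

*(ii) For every large even $p$, there is a target with $\rho_V\geq c$ and $\mathrm{UQF}(q^*\Vert\pi)\leq C/p$.*

*(iii) For every large even $p$, there is a target with $\rho_V\leq e^{-cp}$ and $\mathrm{UQF}(q^*\Vert\pi)\geq\mathrm{UQF}_{\rm tail}\geq c$. From a suitable start, coordinate ascent needs at least $e^{cp}$ sweeps to halve the error in its expected mean.*

*The targets in (ii) and (iii) have four blocks and satisfy Assumptions 1 and 2 with $B=1.1$.*

Both examples come from one construction. Let the blocks be $a,b\in\mathbb R$ and $x_1,x_2\in\mathbb R^d$. With $\epsilon=1/20$ and up to an additive constant, set
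$$
U_\pm(\theta)=\frac{(a-b)^2}2+\frac{|x_1+x_2|^2}2+\frac\epsilon2\big(|x_1|^2+|x_2|^2\big)+\epsilon\,\varphi_\pm\big(|(a,\,x_1\pm x_2)|\big).
\tag{7}
$$
Here $\varphi_\pm$ is smooth, vanishes on $[0,R_\pm]$, and satisfies $0\leq\varphi_\pm''\leq1$, with $\varphi_\pm''=1$ on $[R_\pm+1,\infty)$. We take $R_+=1.1d^{1/2}$ and $R_-=2d^{1/2}$.

Only the last term resists a common shift of $a$ and $b$, and it acts only outside a ball. In high dimension, $\pi$ and $q^*$ concentrate at different radii. For $U_+$, the posterior lies essentially inside the ball and $q^*$ outside it, so coordinate ascent is driven by a curvature that the posterior does not have. For $U_-$ the positions are reversed.

## 5. Mixed models and practical guidance

### 5.1. Poisson models

Let $g_k(i)$ be the level of factor $k$ for observation $i$, and consider
$$
y_i\mid\theta\sim\text{Poisson}\Big\{e_i\exp\Big(\sum_k\theta_{k,g_k(i)}\Big)\Big\},\qquad \exp(\theta_{k,g})\sim\text{Gamma}(a_k,b_k),
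$$
with independent priors and known positive $e_i$, $a_k$ and $b_k$. An intercept is a factor with one level. The blocks are the factors, and both algorithms have closed-form updates. Let $\alpha_{k,g}$ be $a_k$ plus the total count at level $g$ of factor $k$, and let $\alpha=\min_{k,g}\alpha_{k,g}$.

The curvature of $U$ is neither bounded above nor bounded away from zero. Nevertheless the duality holds.

**Theorem 5.** *For every number of factors, every design and all counts,*
$$
\frac{\mathrm{UQF}(q^*\Vert\pi)}{(1+2C_0)(1+1/\alpha)}\leq\operatorname{gap}(\pi)\leq\mathrm{UQF}(q^*\Vert\pi).
$$

The constants are universal as soon as every level has a positive count.

### 5.2. Binomial models

Let $y_i$ be binomial with $n_i$ trials and log odds $\eta_i=x_i^T\theta$, and let $X$ have rows $x_i^T$. The prior is Gaussian with fixed precision $T\succeq0$, and the posterior is assumed proper. Any number of factors, interactions and random slopes is allowed. Fix a collapsed set $\mathcal C$, and let $\pi_{\mathcal U}$ be the exact marginal posterior of the other blocks.

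The Pólya–Gamma method of GPZ returns a Gaussian $q$. It is the partially factorized approximation to a Gaussian with precision
$$
Q_\omega=T+X^T\operatorname{diag}\{n_i\tanh(c_i/2)/(2c_i)\}X,\qquad c_i=\{\mathbb E_q(\eta_i^2)\}^{1/2}.
$$
Their theory compares $q$ with this Gaussian. We compare its marginal $q_{\mathcal U}$ with the exact posterior.

Let $\gamma_0$ be the uncertainty quantification fraction of the same partial factorization for a Gaussian with precision $Q_0=T+X^T\operatorname{diag}(n_i/4)X$. It does not depend on the responses. Put
$$
M_\pi=\max_i\mathbb E_\pi\cosh^2(\eta_i/2),\qquad M_q=1+\max_ic_i/2 .
$$

**Theorem 6.** *For every design, all responses and every $\mathcal C$,*
$$
\frac{\mathrm{UQF}(q_{\mathcal U}\Vert\pi_{\mathcal U})}{(1+C_0)M_q}\leq\operatorname{gap}(\pi_{\mathcal U})\leq M_\pi\,\mathrm{UQF}(q_{\mathcal U}\Vert\pi_{\mathcal U}).
$$
*Moreover,*
$$
\frac{\gamma_0}{M_\pi}\leq\mathrm{UQF}(q_{\mathcal U}\Vert\pi_{\mathcal U})\leq M_q\gamma_0,\qquad
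\frac{\gamma_0}{(1+C_0)M_\pi}\leq\operatorname{gap}(\pi_{\mathcal U})\leq M_\pi\gamma_0 .
$$

For binary data $Q_0$ has constant weights, so the balance condition of GPZ refers only to numbers of observations. Their Theorems 2–4, including the random graph bound, apply to $\gamma_0$ and hence transfer to the exact posterior and to the collapsed Gibbs sampler. The factors $M_\pi$ and $M_q$ depend only on the marginal laws of single linear predictors. They are large when some fitted probabilities are extreme.

### 5.3. Practical recommendations

Within the class covered by Theorem 1, choosing blocks, a parametrization or a collapsed set is the same problem for variational inference and for Gibbs sampling. Slow mixing of the sampler implies that the factorization underestimates some variance.

On the other hand, quick convergence of the evidence lower bound is not a reliable diagnostic of accuracy. Neither is a small linear response correction, since for $U_+$ we have $\Lambda_V(v)=O(|v|^2)$ although a posterior variance is of order $p$.

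## 6. Connections to earlier work

Gibbs rates for Gaussian targets were computed by Amit (1996) and Roberts and Sahu (1997). Liu, Wong and Kong (1994) identified the two-block rate with a squared maximal correlation, which is a supremum over all functions. The analogy between Gibbs sampling and coordinate ascent was used by Tan and Nott (2013), and the duality itself is due to GPZ. Caprio, Corenflos and Power (2026, Remark 6) note that their sufficient conditions for contraction of coordinate ascent also favour accuracy. Theorem 4 shows that the rate alone does not determine accuracy.

The closest results for sampling are those of Ascolani, Lavenant and Zanella (2024). Under Assumption 1 and $\nabla^2U\succeq\lambda L$, they prove $\operatorname{gap}(\pi)\geq\rho_G\geq\lambda$. We replace $\lambda$ by quantities that are at least as large up to constants, can be of order one when $\lambda=0$, and also give upper bounds. Goyal, Deligiannidis and Kantas (2025) work under a Poincaré inequality without log-concavity, and lose polynomial factors in the dimension. For coordinate ascent, lower bounds on the rate under strong convexity are due to Arnese and Lacker (2024) and Lavenant and Zanella (2024).

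Several of our techniques are borrowed. Proposition 1 uses the $L^2$ method of convex geometry (Cordero-Erausquin, Fradelizi and Maurey, 2004; Barthe and Cordero-Erausquin, 2013). Li and Zadik (2026) have a related bound for a log-concave vector observed in Gaussian noise. Lemma 1 below is due to Lavenant and Zanella for product laws. For general laws it adapts the argument of Ascolani, Lavenant and Zanella, with optimal maps in place of triangular ones. The path-length argument for Theorem 3 is a discrete version of that of Otto and Villani (2000).

## 7. Future work

We have not optimized the dependence on $B$, and the universal constants are inherited from Theorems A and B. Our results concern random scans and, under partial factorization, only the blocks that are not collapsed. The main restriction for mixed models is that the variance components are fixed. When they are unknown the posterior need not be log-concave, and it would be useful to know whether linear functions of the effects, together with arbitrary functions of the variance components, still determine the gap.

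## Supplementary material: proofs

### S1. Preliminaries

All rates and fractions are invariant under invertible linear maps within blocks. Unless stated otherwise we therefore take $L=I$. Convexity then gives $\nabla^2U\preceq KI$. Let $W$ be the quadratic Wasserstein distance. We use four standard facts.

**(F1)** Let $e^{-V}$ be a density with $V$ convex. If $\nabla^2V\preceq S$, its covariance is at least $S^{-1}$, by the Cramér–Rao inequality. If $\nabla^2V\succ0$, then $\operatorname{var}(f)\leq\mathbb E\{\nabla f^T(\nabla^2V)^{-1}\nabla f\}$ (Brascamp and Lieb, 1976).

**(F2)** If $\nu=e^{-V}$ and $\nabla^2V\succeq I/B$, then $W^2(\mu,\nu)\leq2B\,\mathrm{KL}(\mu\Vert\nu)$ for all $\mu$. Centred $1$-Lipschitz functions are sub-Gaussian under $\nu$ with variance proxy $B$ (Bakry, Gentil and Ledoux, 2014).

**(F3)** The potential of a marginal of $\pi$ is convex, by Prékopa's theorem. If the second derivative of $U$ along $v$ is at most $\ell$ everywhere, so is that of the marginal potential along the image of $v$. This holds because $t\mapsto\exp\{-U(\theta+tv)+\ell t^2/2\}$ is log-convex, and integrals of log-convex functions are log-convex.

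**(F4)** Let $q\in\mathcal Q$ have finite $F$. Then $\mathbb E_qU<\infty$, because $e^{-U/2}$ is integrable. The function $V_k=\mathbb E_{q_{-k}}U$ is finite everywhere, because $|\nabla_kU|^2\leq2(U-\min U)$, and it inherits the bounds on $\nabla_{kk}^2U$. The $k$th factor of $S_kq$ is proportional to $e^{-V_k}$, and
$$
F(q)-F(S_kq)=\mathrm{KL}\{q_k\Vert(S_kq)_k\}.
$$
A minimizer $q^*$ exists by weak compactness of the sublevel sets of $F$, and it is fixed by every $S_k$. By (F1), $\operatorname{cov}_{q^*}(\theta)\succeq I$. Under Assumption 2, also $\operatorname{cov}_{q^*}(\theta)\preceq BI$.

Finally, let $h$ be the entropy of $\mathcal N(0,I_p)$. Adding independent Gaussian noise one block at a time and using Assumption 1 gives
$$
F\{\mathcal N(y,I)\}\leq U(y)+p/2-h\qquad(y\in\mathbb R^p).
\tag{8}
$$

### S2. Proofs of Section 3

*Proof of Theorem 1.* By (F1) applied to the conditionals, $\Gamma\geq1$. Proposition 1 with $A=0$ and Theorem A give $1/\operatorname{gap}(\pi)\leq1+C_0\Gamma\leq(1+C_0)\Gamma$.

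If $v$ is a leading unit eigenvector of $\operatorname{cov}_\pi(\theta)$ and $f=v^T\theta$, then $\operatorname{var}_\pi(f)=\Gamma$ and $\mathcal E(f)\leq B_\pi$. This proves (2).

If $I\preceq\operatorname{cov}_q(\theta)\preceq B_qI$, then
$$
1/\Gamma\leq\mathrm{UQF}(q\Vert\pi)\leq B_q/\Gamma .
\tag{9}
$$
Together with (2) this gives (3), and $q^*$ is covered by (F4). ∎

*Proof of Proposition 2.* By a linear change of variables, it suffices to treat a log-concave vector $Y$ with identity covariance. Let $\theta_1=Y+Z_1$ and $\theta_2=\theta_1+Z_2$, with independent standard Gaussian $Z_1,Z_2$. The potential of $\theta_1$ is smooth with Hessian between $0$ and $I$. So the assumptions hold with $L_1=2I$, $L_2=I$ and $B=2$. Since $\operatorname{cov}_\pi(\theta)\preceq5I$ and $\operatorname{cov}_{q^*}(\theta)\succeq I/2$, the hypothesis gives $\operatorname{gap}(\pi)\geq c/10$.

Let $f$ be smooth and compactly supported, and let $g(\theta_1)=\mathbb E\{f(Y)\mid\theta_1\}$. The laws of $Y$ given $\theta_1$ and of $\theta_1$ given $\theta_2$ are $1$-strongly log-concave, so they have Poincaré constant at most one. As $\nabla g=\operatorname{cov}\{f(Y),Y\mid\theta_1\}$, we get
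$$
|\nabla g|^2\leq\operatorname{var}\{f(Y)\mid\theta_1\}\leq\mathbb E(|\nabla f|^2\mid\theta_1).
$$
Hence $\operatorname{var}(g)\leq(10/c)\,\mathbb E\operatorname{var}(g\mid\theta_2)\leq(10/c)\,\mathbb E|\nabla f|^2$. The law of total variance gives $\operatorname{var}\{f(Y)\}\leq(1+10/c)\,\mathbb E|\nabla f|^2$. ∎

*Proof of Corollary 1.* Let $\Pi$ be the orthogonal projection onto $N^\perp$, and let $\xi=\Pi\theta+(I-\Pi)Z$ with $Z$ an independent standard Gaussian. By (F3), $\xi$ is log-concave and the diagonal blocks of the Hessian of its potential are at most $2I$. By the min–max principle, the $(j+1)$th largest eigenvalue of $\operatorname{cov}_\pi(\theta)$ is at most $B_{q^*}/u_{j+1}$. So $\operatorname{cov}(\xi)\preceq\max(1,B_{q^*}/u_{j+1})I$.

Proposition 1 and Theorem A, applied to $2^{1/2}\xi$, show that the Gibbs sampler for $\xi$ has at least the stated gap. Now $\Pi\xi=\Pi\theta$, and $\xi_{-k}$ determines $\theta$ modulo the sum of $N$ and the $k$th block. For functions of $\Pi\theta$, the expected conditional variances defining $\operatorname{gap}_N(\pi)$ are therefore at least those given $\xi_{-k}$. ∎

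The next lemma serves for both algorithms.

**Lemma 1.** *Under Assumption 1, let $\mu$ and $\nu$ have finite second moments and finite $F$. Then*
$$
\sum_k\{F(\mu)-F(\mu P_k)\}\geq F(\mu)-F(\nu)-W^2(\mu,\nu)/2 .
\tag{10}
$$
*If $F(\mu)-F(\nu)\geq\kappa W^2(\mu,\nu)/2$ with $0<\kappa\leq2$, the left side of (10) is at least $\kappa\{F(\mu)-F(\nu)\}/4$. If $\mu,\nu\in\mathcal Q$, both statements hold with $S_k\mu$ in place of $\mu P_k$.*

*Proof.* Let $\tau=\nabla\phi$ be the Brenier map from $\mu$ to $\nu$, and let $H$ denote differential entropy. On a set of full $\mu$-measure the Alexandrov Hessian of $\phi$ exists and is positive definite, and $H(\nu)-H(\mu)=\mathbb E_\mu\log\det\nabla^2\phi$ (McCann, 1997).

Let $\tau^k(\theta)=(\tau_k(\theta),\theta_{-k})$, and let $\mu^k$ be the image of $\mu$ under $\tau^k$. This map is injective on the set above. Otherwise $\phi$ would be affine on a segment starting at a point where its Hessian is positive definite. The change of variables formula (Ambrosio, Gigli and Savaré, 2008, Lemma 5.5.3) gives
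$$
H(\mu^k)-H(\mu)=\mathbb E_\mu\log\det\nabla^2_{kk}\phi .
$$
Each term is less than $+\infty$, because $\mu^k$ has finite second moments. Fischer's inequality, $\det\nabla^2\phi\leq\prod_k\det\nabla^2_{kk}\phi$, now yields
$$
\sum_k\{H(\mu^k)-H(\mu)\}\geq H(\nu)-H(\mu).
$$

Assumption 1, followed by convexity, gives
$$
\begin{aligned}
\sum_k[U\{\tau^k(\theta)\}-U(\theta)]&\leq\nabla U(\theta)^T\{\tau(\theta)-\theta\}+\tfrac12|\tau(\theta)-\theta|^2\\
&\leq U\{\tau(\theta)\}-U(\theta)+\tfrac12|\tau(\theta)-\theta|^2 .
\end{aligned}
$$
Since $F=\mathbb EU-H$, we obtain $\sum_k\{F(\mu^k)-F(\mu)\}\leq F(\nu)-F(\mu)+W^2(\mu,\nu)/2$.

The law $\mu P_k$ minimizes $F$ among laws whose $\theta_{-k}$-marginal is that of $\mu$. Hence $F(\mu P_k)\leq F(\mu^k)$, which proves (10). If $\mu,\nu\in\mathcal Q$, then $\tau$ acts on each block separately, so $\mu^k\in\mathcal Q$ and $F(S_k\mu)\leq F(\mu^k)$.

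For the second statement, apply (10) with $\nu$ replaced by the point $\nu_t$ of the geodesic from $\mu$ to $\nu$. This point is in $\mathcal Q$ if the endpoints are. Displacement convexity gives $F(\mu)-F(\nu_t)\geq t\{F(\mu)-F(\nu)\}$, and $W(\mu,\nu_t)=tW(\mu,\nu)$. The right side of (10) is thus at least $(t-t^2/\kappa)\{F(\mu)-F(\nu)\}$. Take $t=\kappa/2$. ∎

*Proof of Theorem 2.* Write $\gamma=\mathrm{UQF}_{\rm tail}$. For the lower bound we may suppose $\gamma>0$. Theorem B applies with $a^2=B/\gamma$, and $a^2\geq\Gamma\geq1$. By Otto and Villani (2000), the logarithmic Sobolev inequality implies $W^2(\mu,\pi)\leq C_1a^2F(\mu)$ for all $\mu$. Lemma 1 with $\nu=\pi$ and $\kappa=2/(C_1a^2)$ gives $\rho_G\geq\gamma/(2C_1B)$.

For the upper bound suppose $\rho_G>0$. Fix $v$, and for $s>0$ with $\Lambda(sv)<\infty$ let $\pi_s\propto e^{sv^T\theta}\pi$. The conditionals of $\pi_s$ are exponential tilts of those of $\pi$. All such tilts have covariance at most $BI$, so tilting by $sv_k$ costs relative entropy at most $Bs^2|v_k|^2/2$. By the chain rule,
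$$
\rho_GF(\pi_s)\leq\sum_k\mathbb E_{\pi_s}\mathrm{KL}\{\pi_s(\cdot\mid\theta_{-k})\Vert\pi(\cdot\mid\theta_{-k})\}\leq Bs^2|v|^2/2 .
$$
We now use Herbst's argument. The function $\Lambda(sv)/s$ tends to zero as $s\to0$ and has derivative $F(\pi_s)/s^2$. Hence $\Lambda(sv)\leq Bs^2|v|^2/(2\rho_G)$ wherever it is finite.

The set of such $s$ is open, because integrable log-concave functions have exponential moments. It is closed by the last bound and Fatou's lemma. So the bound holds at $s=1$, and $\operatorname{cov}_{q^*}(\theta)\succeq I$ gives $\gamma\geq\rho_G/B$.

Finally, use (8) with $y=m(\pi)$. We have $U(y)\leq\mathbb E_\pi U=H(\pi)\leq h+(p/2)\log\Gamma$ and $\Gamma\leq B/\gamma$, which gives the bound on $F(q^*)$. ∎

### S3. Proofs of Section 4

Call $q\in\mathcal Q$ *regular* if the potential of each factor has Hessian between $I/B$ and $I$. By (F4), minimizers are regular, each $S_k$ preserves regularity, and updating all blocks in turn produces a regular law. The last statement also holds for the objective $F(q)-v^Tm(q)$. So the supremum defining $\Lambda_V$ can be restricted to regular laws.

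Put $\bar F(q)=F(q)-F(q^*)$, and let $r$ be the largest constant such that
$$
\bar F(q)\geq r\,|m(q)-m(q^*)|^2/2\qquad\text{for all regular }q.
\tag{11}
$$
By Legendre duality, $r=\inf_{v\neq0}|v|^2/\{2\Lambda_V(v)\}$. Hence
$$
r\leq\mathrm{UQF}_V\leq Br .
\tag{12}
$$
Translating one factor of $q^*$ shows that $r\leq1$.

*Proof of Theorem 3.* Let $q$ be regular, and let $\tau$ be the Brenier map from $q^*$ to $q$, which acts on each block separately. By Caffarelli's (2000) contraction theorem, in the form given by Chewi and Pooladian (2023), $0\prec\nabla\tau\preceq B^{1/2}I$ almost everywhere.

Since $q_k^*\propto e^{-V_k}$, integration by parts gives $\mathbb E_{q^*}[\nabla U^T\{\tau(\theta)-\theta\}]=\mathbb E_{q^*}\operatorname{tr}(\nabla\tau-I)$. Write $D_U(y,x)=U(y)-U(x)-\nabla U(x)^T(y-x)\geq0$. Then
$$
\bar F(q)=\mathbb E_{q^*}D_U\{\tau(\theta),\theta\}+\mathbb E_{q^*}\operatorname{tr}(\nabla\tau-I-\log\nabla\tau).
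\tag{13}
$$

If $q$ is another minimizer, both terms vanish. Then $\tau$ is a translation by some $w$, and $U$ is affine on every line parallel to $w$. Integrability of $\pi$ forces $w=0$, so $q^*$ is unique.

*Lower bound.* Suppose $r>0$. For $0<x\leq B^{1/2}$ we have $x-1-\log x\geq(x-1)^2/(2B^{1/2})$. The Poincaré inequality for $q^*$, together with (11) and (13), gives
$$
W^2(q,q^*)\leq|m(q)-m(q^*)|^2+B\,\mathbb E_{q^*}\Vert\nabla\tau-I\Vert^2\leq2(1/r+B^{3/2})\bar F(q)
$$
for regular $q$.

For an arbitrary $q\in\mathcal Q$ with finite $F$, let $q'=S_K\cdots S_1q$, which is regular. By (F2) and (F4), $W^2(q,q')\leq2B\{F(q)-F(q')\}$. The triangle and Cauchy–Schwarz inequalities yield
$$
W^2(q,q^*)\leq2(1/r+B^{3/2}+B)\bar F(q)\leq6B^{3/2}\bar F(q)/r .
$$
Lemma 1 with $\nu=q^*$ and $\kappa=r/(3B^{3/2})$ gives $\rho_V\geq r/(12B^{3/2})$. Now use (12).

*Upper bound.* Run coordinate ascent from a regular $q^{(0)}$, and let $q^{(s)}$ be the law after $s$ steps. Put $e_s=\mathbb E\bar F(q^{(s)})$ and $m_s=\mathbb E\,m(q^{(s)})$.

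The vectors $m(S_kq)-m(q)$ lie in orthogonal blocks. By (F2) and (F4), their squared lengths are at most $2B\{F(q)-F(S_kq)\}$. Averaging over $k$ and using Jensen's inequality,
$$
|m_{s+1}-m_s|^2\leq2B(e_s-e_{s+1})/K .
\tag{14}
$$
Suppose $\rho_V>0$. Since $K(e_s-e_{s+1})\geq\rho_Ve_s$, for $e_s>0$ we have
$$
|m_{s+1}-m_s|\leq\Big(\frac{2B}{\rho_V}\Big)^{1/2}\frac{e_s-e_{s+1}}{e_s^{1/2}}\leq\Big(\frac{8B}{\rho_V}\Big)^{1/2}\big(e_s^{1/2}-e_{s+1}^{1/2}\big).
$$

Regular laws with $F\leq F(q^{(0)})$ form a tight family with bounded covariances, on which the mean is bounded and weakly continuous. As $e_s\to0$, lower semicontinuity of $F$ and uniqueness of $q^*$ give $m_s\to m(q^*)$. Summing over $s$ gives $|m_0-m(q^*)|^2\leq8Be_0/\rho_V$. Thus $r\geq\rho_V/(4B)$, and (12) completes the proof. ∎

*Proof of Theorem 4(i).* We have $F(q^*)\geq\min U-h-(p/2)\log B$. Since $\mathcal N(y,I)$ is regular, (8) and (11) give
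$$
r\,|y-m(q^*)|^2/2\leq U(y)-\min U+(p/2)\log(eB)\qquad(y\in\mathbb R^p).
\tag{15}
$$
If $\hat\theta$ is a mode, then $\mathbb E_\pi U-\min U\leq\mathbb E_\pi\{\nabla U^T(\theta-\hat\theta)\}=p$.

Let $v$ be a leading unit eigenvector of $\operatorname{cov}_\pi(\theta)$. Let $y_+$ and $y_-$ be the conditional means of $\theta$ given that $v^T\theta$ is above or below its median. By Jensen's inequality, $U(y_\pm)-\min U\leq2p$. By the equivalence of moments of one-dimensional log-concave laws,
$$
v^T(y_+-y_-)=2\,\mathbb E_\pi|v^T\theta-\operatorname{med}(v^T\theta)|\geq c'\,\Gamma^{1/2}
$$
for a universal $c'>0$. Applying (15) to $y_+$ and $y_-$ gives $r\Gamma\leq C'p\log(eB)$. The claim follows from (9) and $r\geq\rho_V/(4B)$. ∎

For the two examples we use the coordinates of (7), and take $d$ large. The Hessian of $z\mapsto\varphi_\pm(|z|)$ has eigenvalues $\varphi_\pm''(|z|)$ and $\varphi_\pm'(|z|)/|z|$. They lie in $[0,1]$ and are at least $1-(R_\pm+1)/|z|$. So $U_\pm$ is convex, and the diagonal blocks of its Hessian lie between $I$ and $1.1I$.

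Consequently $q^*$ is $1$-strongly log-concave and $I/1.1\preceq\operatorname{cov}_{q^*}(\theta)\preceq I$. By symmetry and uniqueness, $m(q^*)=0$. Passing to coordinates with $L=I$ only multiplies squared distances by $1.1$.

*Proof of Theorem 4(ii).* Take $U_+$ and let $w=x_1+x_2$. The marginal density of $a$ under $\pi$ is proportional to
$$
\mathbb E\exp\{-\epsilon\varphi_+(|(a,Z)|)\},\qquad Z\sim\mathcal N\{0,I_d/(1+\epsilon/2)\}.
$$
This function is at most one. For $|a|\leq0.3d^{1/2}$ it is at least $\operatorname{pr}(|Z|^2\leq1.12d)\geq1/2$. The normalized density is therefore bounded by $1/(0.3d^{1/2})$, which implies $\operatorname{var}_\pi(a)\geq0.09d/12$. Since $\operatorname{var}_{q^*}(a)\leq1$, we get $\mathrm{UQF}(q^*\Vert\pi)\leq C/p$.

Under $q^*$, independence gives $\mathbb E|w|^2\geq2d/1.1$, and (F1) gives $\operatorname{var}|w|\leq2$. So the event $E=\{|w|\geq1.3d^{1/2}\}$ has probability at least $1/2$. It is independent of $a$.

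Let $z=(a,w)$ with $E$ holding, and let $\delta\in\mathbb R^{d+1}$. The set of $t\geq0$ with $|z+t\delta|<1.2d^{1/2}$ is either empty or an interval $(t_1,t_2)$. In the latter case $t_1|\delta|\geq0.1d^{1/2}$ and $(t_2-t_1)|\delta|\leq2.4d^{1/2}$, so $t_2\leq25t_1$. The set therefore misses either $[0,1/100]$ or $[1/4,1/2]$. Outside it, the Hessian of $\varphi_+(|\cdot|)$ is at least $I/15$. Taylor's formula with integral remainder gives
$$
D_{\varphi_+(|\cdot|)}(z+\delta,z)\geq|\delta|^2/3000 .
$$

Now let $q$ be regular, and write $\tau(\theta)-\theta=(\delta_a,\delta_b,\delta_x)$ in (13). The displacement $\delta_a$ depends only on $a$, so it is independent of $E$. Hence
$$
\bar F(q)\geq\frac12\mathbb E(\delta_a-\delta_b)^2+\frac\epsilon2\mathbb E|\delta_x|^2+\frac{\epsilon}{6000}\mathbb E\delta_a^2 .
$$
The right side is at least a universal multiple of $|m(q)-m(q^*)|^2$. So $r$ is bounded below, and by Theorem 3 so is $\rho_V$. ∎

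*Proof of Theorem 4(iii).* Take $U_-$, and let $w=x_1-x_2$ and $s=|(a,w)|$. Under $\pi$, the conditional potential of $w$ given $a$ is $\epsilon|w|^2/4+\epsilon\varphi_-(s)$. Its Hessian lies between $\epsilon I/2$ and $3\epsilon I/2$. By (F1), $\mathbb E(|w|^2\mid a)\geq13d$ and $\operatorname{var}(|w|\mid a)\leq40$.

Hence $s\geq3d^{1/2}$ with conditional probability at least $1/2$, and on that event $\varphi_-'(s)/s\geq1/4$. The marginal potential $V$ of $a$ is even and satisfies
$$
V'(a)/a=\epsilon\,\mathbb E\{\varphi_-'(s)/s\mid a\}\geq\epsilon/8 .
$$
Thus $|a|$ is stochastically smaller than the modulus of an $\mathcal N(0,8/\epsilon)$ variable, and $\mathbb E e^{ta}=\mathbb E\cosh(ta)\leq e^{4t^2/\epsilon}$.

Given $a$, the difference $b-a$ is standard Gaussian and independent of $(x_1,x_2)$, whose law is symmetric and $\epsilon$-strongly log-concave. By (F2), $\Lambda(v)\leq C'|v|^2$ for a universal $C'$. So $\mathrm{UQF}_{\rm tail}$ is bounded below.

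Under $q^*$, the function $s$ is $2^{1/2}$-Lipschitz and has mean at most $(2d+1)^{1/2}$. By (F2),
$$
q^*(s>R_--1)\leq\exp\big[-\{2d^{1/2}-1-(2d+1)^{1/2}\}^2/4\big]\leq e^{-d/12}.
$$
Let $q^t$ be $q^*$ with both $a$ and $b$ translated by $t$, which is a regular law. The function $t\mapsto\bar F(q^t)$ and its derivative vanish at zero. On $[0,1]$ its second derivative is at most $\epsilon\,q^*(s>R_--1)$. So $\bar F(q^1)\leq e^{-d/12}$, while $|m(q^1)-m(q^*)|^2=2$. Therefore $r\leq e^{-d/12}$ and $\rho_V\leq4Be^{-d/12}$.

Finally, start the algorithm at $q^1$. By (14) and the Cauchy–Schwarz inequality, after $n$ sweeps $|m_{Kn}-m_0|^2\leq2Bn\,e^{-d/12}$. Halving the error in the expected mean thus takes exponentially many sweeps. ∎

### S4. Proofs of Section 5

*Proof of Theorem 5.* Index the scalar coordinates by $j=(k,g)$. The function $U(\theta)+\sum_j\alpha_j\theta_j$ is, up to a constant, a positive combination of exponentials of sums of distinct coordinates. Each sum contains at most one coordinate from each block. So $U$ is convex, $\nabla^2_{kk}U$ is diagonal, and
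$$
\partial_j^2U=\partial_jU+\alpha_j .
$$

Under each full conditional, and under each factor of $q^*$, the variables $e^{\theta_j}$ are independent gamma variables with shapes $\alpha_j$. In both cases the variance of $\theta_j$ is the trigamma value $\psi'(\alpha_j)$, whatever the rate. Hence $\mathcal E(v^T\theta)=\operatorname{var}_{q^*}(v^T\theta)$ for all $v$. This gives $\operatorname{gap}(\pi)\leq\mathrm{UQF}(q^*\Vert\pi)\leq1$.

Now rescale to $s_j=(2\alpha_j)^{1/2}\theta_j$. For smooth compactly supported $v$, integration by parts gives
$$
\mathbb E(v^2\partial_{s_j}^2U)=\tfrac12\mathbb Ev^2+(2/\alpha_j)^{1/2}\,\mathbb E(v\,\partial_{s_j}v)\leq\mathbb Ev^2+\alpha_j^{-1}\mathbb E(\partial_{s_j}v)^2 .
$$
So (4) holds with $A=1/\alpha$. In these coordinates the variational variances are $2\alpha_j\psi'(\alpha_j)\leq2(1+1/\alpha)$. The posterior covariance is therefore at most $2(1+1/\alpha)I/\mathrm{UQF}(q^*\Vert\pi)$. Proposition 1, Theorem A and $\mathrm{UQF}(q^*\Vert\pi)\leq1$ give the lower bound. ∎

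*Proof of Theorem 6.* We use the original coordinates. The Hessian of the joint potential is
$$
J(\theta)=T+X^T\operatorname{diag}\Big\{\frac{n_i}{4\cosh^2(\eta_i/2)}\Big\}X\preceq Q_0 .
$$
Both matrices are positive definite, because the posterior is proper.

Let $\mathcal S$ be a set of coordinates, let $v$ be supported on $\mathcal S$, and let $z=(Q_{0,\mathcal{SS}})^{-1}v$, extended by zeros. For $u$ supported on $\mathcal S$ we have $u^Tv=u^TQ_0z$, so the Cauchy–Schwarz inequality gives
$$
(u^Tv)^2\leq(u^TJu)\Big\{z^TTz+\sum_i\frac{n_i}4\cosh^2(\eta_i/2)(x_i^Tz)^2\Big\}.
$$
Maximizing over $u$ and taking expectations gives $\mathbb E_\pi\{(J_{\mathcal{SS}})^{-1}\}\preceq M_\pi(Q_{0,\mathcal{SS}})^{-1}$. By (F1),
$$
\mathbb E_\pi\operatorname{cov}_\pi(\theta_{\mathcal S}\mid\theta_{-\mathcal S})\preceq M_\pi(Q_{0,\mathcal{SS}})^{-1}.
\tag{16}
$$

Let $G$ be the Schur complement of $Q_0$ obtained by eliminating $\mathcal C$, and set $L_k=G_{kk}$. Then $\gamma_0=\lambda_{\min}(L^{-1}G)$, as in the proof of Proposition 3 of GPZ.

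The value $v^TGv$ is the minimum of the quadratic form $Q_0$ over vectors whose $\mathcal U$-component is $v$. By (F3), the potential of $\pi_{\mathcal U}$ is therefore convex with Hessian at most $G$, and Assumption 1 holds. By (F1), and by (16) applied to all coordinates,
$$
G^{-1}\preceq\operatorname{cov}_\pi(\theta_{\mathcal U})\preceq M_\pi G^{-1}.
$$
Hence $1/\gamma_0\leq\Gamma\leq M_\pi/\gamma_0$. Applying (16) to $\mathcal C$ together with block $k$, and reading off the $k$th diagonal block, gives $B_\pi\leq M_\pi$.

Finally, $x/(1+x)\leq\tanh x\leq x$ for $x\geq0$, so $Q_0/M_q\preceq Q_\omega\preceq Q_0$. The precision of $\theta_k$ under $q$ is the $k$th diagonal block of the Schur complement of $Q_\omega$. Schur complements are monotone and homogeneous, so $L^{-1}\preceq\operatorname{cov}_q(\theta_{\mathcal U})\preceq M_qL^{-1}$. All claims now follow from (2), (3) and (9). ∎
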